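# A smooth sensor needs a bifurcation to pass extensive information to an imprecise readout

Claude

*Autonomous unpublished manuscript*

## Abstract

Sensory systems are thought to operate near bifurcations so that the information gathered by many noisy receptors survives an imprecise readout. This design works in particular models. Here we prove that it is necessary for smooth dynamics on a torus of any dimension, driven by a weak constant signal and by nondegenerate white noise of variance $1/N$, and read with fixed errors in amplitude and timing. As $N$ and the observation time grow, the readout can retain a Fisher information rate of order $N$ only if the limiting flow has a marginal mode that overlaps with the signal. The overlap bounds the rate. Equilibria thus need a zero eigenvalue and cycles a multiplier $+1$. Hopf points, period doublings, saddle loops and chaos without an extra zero Lyapunov exponent all fail. For structurally stable flows, the long-time rate is only $O(\log N)$. Conversely, at every nondegenerate, transversally stable fold, a suitably tuned sensor read with small bounded amplitude errors delivers at least $2/3$ of the bound during a single escape.

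## Main text

**Introduction**

Nerve terminals in the pit organ of snakes are about a thousand times more sensitive to temperature than their ion channels. Graf and Machta [1] explained this by placing the voltage dynamics near a saddle-node, or fold, bifurcation. In their model, spike times carry about $2/3$ of the information in the voltage throughout the regime of regular firing. Only near the bifurcation does this information withstand noise in the readout. They suggested that other sensory systems may share this design.

Could some other dynamics do the same job without a bifurcation? And if not, would any bifurcation do? The results we know of concern specific models. Wang et al. [2] showed that one spin of a critical mean-field network retains a finite fraction of the information in the whole network. Górecki et al. [3] showed that, with a noisy detector, a critical parametric resonator approaches a precision that a linear resonator cannot reach. Other studies find that critical slowing down offsets the gain in sensitivity [4, 5]. None of these excludes a general nonlinear system far from any bifurcation. A chaotic system, for instance, magnifies small perturbations exponentially and needs no tuning.

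In this paper we answer both questions for smooth dynamics with weak nondegenerate noise and a fixed imprecise readout. We bound the readable information in terms of the noiseless flow, without assuming stationarity, mixing or a simple attractor. Among the generic one-parameter bifurcations of equilibria and cycles, the bound for a constant signal is nonzero only at folds. We then show that transversally stable folds come within a factor $2/3$ of the bound in any dimension. All proofs are in the Supplemental Material.

**Model definition**

We describe a sensor with $N$ receptors by the Itô equation

$$
dX=\big[F_N(X)+\theta\,g(X)\big]dt+N^{-1/2}B(X)\,dW. \tag{1}
$$

The state $X$ may include voltages, gating variables and adaptation variables. It lies in the torus $M=\mathbb R^d/\mathbb Z^d$, which accommodates phases and, after rescaling, any bounded region of $\mathbb R^d$. All coefficients are smooth, and the covariance $\Sigma=BB^{\mathsf T}$ of the square matrix $B$ is everywhere invertible.

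The drift may be tuned with $N$ in any way, provided that $F_N\to F$ with all derivatives. We write $\Phi_t$ for the flow of $F$. The signal $\theta$ is switched on at time zero. The law of $X(0)$ is therefore independent of $\theta$, and is otherwise arbitrary.

The readout sees the entire state, but has neither a perfect ruler nor a perfect clock. It records

$$
y_k=X(t_k)+\eta_k,\qquad t_k=\tau_1+\dots+\tau_k,\qquad k=1,\dots,n, \tag{2}
$$

without being told the times $t_k$. The $\tau_k$ and $\eta_k$ are independent of each other and of $X$. The intervals $\tau_k$ have mean $\bar\tau$ and a $C^1$ density $\rho$ supported in $[\tau_-,\tau_+]\subset(0,\infty)$. The errors $\eta_k$ have a $C^1$ density $\chi$. We assume that $\rho'/\rho$ and $\nabla\chi/\chi$ have finite fourth moments. Both kinds of error can be arbitrarily small, but they do not depend on $N$.

Let $I_n$ be the Fisher information about $\theta$, at $\theta=0$, in $Y=(y_1,\dots,y_n)$. Further processing of $Y$, such as detecting spikes, can only lower it. With $T=n\bar\tau$, define the occupation measure $\mu_N$ by

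$$
\int\varphi\,d\mu_N=\frac1T\,\mathbb E\int_0^{t_n}\varphi(X(t))\,dt .
$$

By Girsanov's theorem, the exact trajectory contains the information $NT\int g\cdot\Sigma^{-1}g\,d\mu_N$. The ratio of $I_n$ to this quantity is the analogue of the information fidelity of Ref. [1]. We let $N\to\infty$ and $n=n_N\to\infty$ at any relative speed, and call the sensor *efficient* if $I_n/(NT)$ stays bounded away from zero.

**A marginal mode is necessary**

Let $\mu$ be an invariant probability measure of $\Phi_t$. A *marginal mode* of $\mu$ is a covector field $Z\in L^2(\mu)$ such that, for every $t$ and $\mu$-almost every $x$,

$$
D\Phi_t(x)^{\mathsf T}Z(\Phi_tx)=Z(x),\qquad Z(x)\cdot F(x)=0. \tag{3}
$$

The first condition says that $Z$ measures a component of a small displacement that neither grows nor decays. The second says that a mere shift in time does not contribute to this component. We define

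$$
q(\mu)=\sup_{Z}\frac{\left(\int Z\cdot g\,d\mu\right)^2}{\int Z\cdot\Sigma Z\,d\mu}, \tag{4}
$$

where the supremum is over nonzero marginal modes. If there are none, $q(\mu)=0$.

**Theorem 1.** *In the model (1)–(2), let $N,n\to\infty$ along a sequence for which $\mu_N$ converges weakly to $\mu$. Then $\mu$ is invariant under $\Phi_t$, and*

$$
\limsup\frac{I_n}{NT}\le q(\mu).
$$

By compactness, every sequence has such a subsequence. The bound does not depend on the size of the readout errors. It is attained by a pair of uncoupled oscillators (Section S3.4), so its constant cannot be improved.

To see where the bound comes from, write $[F,v]=Dv\,F-DF\,v$. A signal of the form $g=[F,v]-\omega F$ has two effects to first order. It displaces the state by $\theta v$, and it changes the speed of the clock by a fraction $-\theta\omega$. The errors of the readout mask both effects, however large $N$ is. We will show that $q(\mu)$ is the squared distance of $g$ from such signals:

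$$
q(\mu)=\inf_{v,\omega\ \text{smooth}}\int R\cdot\Sigma^{-1}R\,d\mu,\qquad R=g-[F,v]+\omega F. \tag{5}
$$

**Which bifurcations can amplify**

An ergodic measure is *hyperbolic* if it has no zero Lyapunov exponent apart from that of the flow direction.

**Corollary 2.** *Suppose that the sensor in Theorem 1 is efficient. Then some ergodic component $\nu$ of $\mu$ has a marginal mode with $\int Z\cdot g\,d\nu\neq0$, and the following hold.*

1. *The measure $\nu$ is not hyperbolic, and $F$ is a $C^1$ limit of vector fields with a nonhyperbolic equilibrium or cycle.*
2. *If $\nu$ sits on an equilibrium, $DF$ has the eigenvalue $0$ there. If $\nu$ sits on a cycle, its Poincaré map has the multiplier $+1$.*

The first statement is the precise sense in which a bifurcation is necessary. Together, the two statements give the following classification for a constant signal.

| $\mu$ is carried by | Linearized dynamics | Efficient? |
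|---|---|---|
| a Hopf point | critical eigenvalues $\pm i\omega_0\ne0$ | no |
| a period-doubling cycle | critical multiplier $-1$ | no |
| a Neimark–Sacker cycle | critical multipliers $e^{\pm i\phi}\ne1$ | no |
| a loop of orbits joining hyperbolic saddles | $\mu$ sits on the saddles | no |
| a chaotic set with only hyperbolic measures | no extra zero exponent | no |
| a fold of equilibria or of cycles | eigenvalue $0$ or multiplier $+1$ | possible (Theorem 4) |

Two variants of Theorem 1 connect this classification with familiar cases (Section S3.4).

First, if the readout has an exact clock, the bound holds with the condition $Z\cdot F=0$ dropped. The phase response curve of any stable cycle then counts as a marginal mode. For $\dot u=u^2+\delta$ this curve is proportional to $\sin^2$, and the ratio in Eq. (4) is $(1/2)^2/(3/8)=2/3$. This is the plateau found in Ref. [1] for a perfect readout. Timing noise removes this mode.

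Second, the bound extends to periodic signals. For a pure tone, an equilibrium can be efficient only if it has imaginary eigenvalues at the frequency of the tone. The same bound thus selects a zero eigenvalue for a temperature step and a resonant Hopf point for a sound, as proposed for the ear [7].

**Structurally stable sensors gain at most a logarithm**

Theorem 1 would still allow an untuned sensor to reach a rate such as $N^{0.9}$. The next result excludes this for structurally stable flows.

Let $\Omega\subset M$ be compact, with $\Phi_t(\Omega)\subset\operatorname{int}\Omega$ for all $t>0$. The choice $\Omega=M$ is allowed. Consider the following condition.

**(H)** Along no complete orbit in $\Omega$ does the adjoint equation $\dot Z=-DF^{\mathsf T}Z$ have a nonzero bounded solution with $Z\cdot F=0$.

Condition (H) holds for every $C^1$ structurally stable flow on $M$. It also holds if the complete orbits in $\Omega$ form a uniformly hyperbolic attractor, chaotic or not (Section S4.1).

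**Theorem 3.** *In the model (1)–(2), assume (H) and $X(0)\in\Omega$. There are constants $c,C>0$ such that, for all large $N$ and all $n\le e^{cN}$,*

$$
I_n\le C\,(N+n\log N).
$$

*If $\Omega=M$, the bound holds for all $n$.*

The term $N$ allows for a one-time gain, for instance from releasing the system on a separatrix. Beyond it, the readout collects information at rate $O(\log N)$, even when the receptors supply it at a rate of order $N$.

**Information fidelity at a fold**

We call $\Gamma$ a *transversally stable fold* if it is one of the following:

- an equilibrium with a simple eigenvalue $0$ and all other eigenvalues in the open left half-plane;
- a cycle whose Poincaré map has a simple multiplier $+1$ and all other multipliers inside the unit circle.

Let $\mu_\Gamma$ be the invariant measure on $\Gamma$, and let $\langle\cdot\rangle$ denote the average under it. The marginal mode $Z$ is unique up to scale. The fold is *nondegenerate* if the quadratic coefficient in the critical direction and $\bar g=\langle Z\cdot g\rangle$ are both nonzero. We scale the critical coordinate, whose gradient is $Z$, so that the quadratic coefficient is one. Then $q(\mu_\Gamma)=\bar g^2/\langle Z\cdot\Sigma Z\rangle>0$.

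**Theorem 4.** *Let $\Gamma$ be a nondegenerate, transversally stable fold of $F$. Take $F_N=F+N^{-3/5}g/\bar g$ and $X(0)\in\Gamma$. There are a constant $\sigma_0>0$ and observation times $T\sim\frac\pi2N^{3/10}$ such that, if $|\eta_k|\le\sigma_0$ almost surely,*

$$
\frac23\,q(\mu_\Gamma)\le\liminf\frac{I_n}{NT}\le\limsup\frac{I_n}{NT}\le q(\mu_\Gamma).
$$

The lower bound is achieved by counting readings until the state leaves a neighborhood of $\Gamma$. In a neuron, this count is the latency of the first spike. The factor $2/3$ of Ref. [1] is therefore available in any dimension, with state-dependent noise, for cycles as well as equilibria, and with a noisy clock.

**Discussion**

Within the model (1)–(2), strong nonlinearity and chaos cannot replace a marginal mode. Neither can feedback, since adaptation variables may be included in $X$. Feedback of the kind proposed in Ref. [1] can instead hold the system where such a mode exists. Folds are not the only source of marginal modes. Two uncoupled oscillators also have one, because each serves as a clock for the other. By Corollary 2, such a system is again a limit of systems at a local bifurcation.

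Several earlier ideas enter the proofs. That shadowing obstructs parameter estimation in deterministic hyperbolic systems goes back at least to Hung [9]. Condition (H) is a version for flows of Mañé's criterion [10]. The linear operator in Section S2 appears in Lipschitz shadowing [11] and least-squares shadowing [12], and the accompanying divergence term is familiar from linear response theory [13]. Minimizing over unobservable transformations parallels the purification bounds of quantum metrology [14]. For stable linear networks, Ref. [2] obtains a squared overlap similar to Eq. (4). Our contribution is to bound the information of a general noisy nonlinear flow, for observation times of any length relative to $N$, and to match this bound at folds within a universal factor.

The results are asymptotic in $N$. They use the diffusion approximation with noise in every direction, and they exclude hard thresholds and nonlinearities whose steepness grows with $N$. A spike must therefore be modeled as a smooth excursion. We do not claim that every marginal mode can be read. We have not determined whether the logarithm in Theorem 3 is needed, or the exact constant in Theorem 4.

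---

# Supplemental Material

We first estimate the transition density over one sampling interval and construct changes of the hidden trajectory that the readout cannot see. We then use these tools to prove the two upper bounds, and end with the analysis of the fold.

Throughout, $\varepsilon=N^{-1/2}$, $\Psi_t$ is the flow of $F_N$, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. Constants $c,C>0$ do not depend on $N$, $n$ or the starting point. Expectations and derivatives are taken at $\theta=0$.

## S1. One step of the dynamics

Let $p_\theta(\tau,x,y)$ be the transition density of Eq. (1). It is smooth and positive by ellipticity. Put $\ell=\log p_\theta$. Fix $x=X(0)$ and $\tau\in[\tau_-,\tau_+]$, and evaluate $\ell$ at $y=X(\tau)$.

For a continuous control $a:[0,\tau]\to\mathbb R^d$, define

$$
r[a]=\int_0^\tau D\Psi_{\tau-t}(\Psi_tx)\,a(t)\,dt .
$$

The noiseless endpoint responds to changes in $x$, $\tau$ and $\theta$ through

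$$
A=D\Psi_\tau(x),\qquad f=F_N(\Psi_\tau x),\qquad b=r[g(\Psi_\cdot x)].
$$

Set

$$
s=\nabla_y\ell,\quad \alpha=\nabla_x\ell+A^{\mathsf T}s,\quad \beta=\partial_\tau\ell+f\cdot s,\quad \gamma=\partial_\theta\ell+b\cdot s. \tag{S1}
$$

**Lemma S1.** *Uniformly in $x$ and $\tau$,*

$$
\|s\|_4\le C\sqrt N,\qquad \|\alpha\|_4+\|\beta\|_4+\|\gamma\|_4\le C, \tag{S2}
$$

$$
\|s\cdot r[a]\|_2\le\Big(N\int_0^\tau a\cdot\Sigma^{-1}(\Psi_tx)\,a\,dt\Big)^{1/2}+C\sup|a|, \tag{S3}
$$

$$
\mathbb P\Big(\sup_{t\le\tau}|X(t)-\Psi_tx|>\delta\Big)\le Ce^{-cN\delta^2}\quad\text{for all }\delta>0. \tag{S4}
$$

*Proof.* Equation (S4) follows from Gronwall's lemma and the exponential martingale inequality.

For the other bounds, lift the process to $\mathbb R^d$, rescale time to $[0,1]$, and add a control of amplitude $\vartheta$:

$$
dX=\tau(F_N+\theta g)(X)\,dt+\vartheta\tau B(X)B^{-1}(\Psi_{\tau t}x)a(\tau t)\,dt+\varepsilon\sqrt\tau B(X)\,dW .
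$$

Let $X^\varepsilon$ be its value at time one. Let $\lambda$ be one of the parameters $x_i,\tau,\theta,\vartheta$, and take derivatives at $\theta=\vartheta=0$. Then $\partial_\lambda X^0$ equals $Ae_i$, $f$, $b$ or $r[a]$, respectively.

We use the following standard facts about uniformly elliptic equations whose coefficients have bounded derivatives of all orders [15, 16]. The variables

$$
G=\frac{X^\varepsilon-X^0}{\varepsilon},\qquad H_\lambda=\frac{\partial_\lambda X^\varepsilon-\partial_\lambda X^0}{\varepsilon}
$$

are bounded in every Malliavin–Sobolev space. The inverse Malliavin matrix of $G$ is bounded in every $L^p$. These bounds are uniform in $\varepsilon\le1$ and depend only on bounds for the coefficients and for $B^{-1}$. The bound on $H_\vartheta$ is proportional to $\sup|a|$.

Malliavin integration by parts [16, Proposition 2.1.4] therefore gives, for every smooth $\varphi$ on $M$,

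$$
\mathbb E[\nabla\varphi(X^\varepsilon)\cdot\varepsilon H_\lambda]=\mathbb E[\varphi(X^\varepsilon)\Pi_\lambda].
$$

Here $\|\Pi_\lambda\|_4\le C$, with an extra factor $\sup|a|$ when $\lambda=\vartheta$. Ordinary integration by parts on $M$ gives $\mathbb E\nabla\varphi(X^\varepsilon)=-\mathbb E[\varphi(X^\varepsilon)s]$. Replacing $H_\lambda$ by a constant vector and comparing the two formulas yields $\|s\|_4\le C/\varepsilon$. In general we obtain

$$
\partial_\lambda\mathbb E\varphi(X^\varepsilon)=\mathbb E\big[\varphi(X^\varepsilon)\,(\Pi_\lambda-s\cdot\partial_\lambda X^0)\big].
$$

For $\lambda=x_i,\tau,\theta$, the left side equals $\mathbb E[\varphi\,\partial_\lambda\ell]$. Thus $\alpha_i,\beta,\gamma$ are the conditional expectations $\mathbb E[\Pi_\lambda\mid X^\varepsilon]$, which proves (S2).

For $\lambda=\vartheta$, the control is a deterministic shift of $W$. By the Cameron–Martin formula, the left side equals $\mathbb E[\varphi\,\xi]$, where $\xi$ is a centered Gaussian variable of variance $N\int_0^\tau a\cdot\Sigma^{-1}(\Psi_tx)a\,dt$. Hence $s\cdot r[a]=\mathbb E[\Pi_\vartheta-\xi\mid X^\varepsilon]$, which proves (S3). ∎

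## S2. Changes that the readout cannot see

Write $x_k=X(t_k)$. A subscript $k$ on the quantities of Section S1 refers to the step $(\tau_k,x_{k-1},x_k)$. Let $\mathcal F_j$ be generated by $x_0$ and by all $(\tau_k,x_k,y_k)$ with $k\le j$. Given $x_0$, the joint density is

$$
P=\prod_{k=1}^n\rho(\tau_k)\,p_\theta(\tau_k,x_{k-1},x_k)\,\chi(y_k-x_k).
$$

Its score is $S=\sum_k\partial_\theta\ell_k$, and $I_n=\|\mathbb E[S\mid Y]\|_2^2$.

Let $\mathbf v=(v_k,w_k)_{k=1}^n$, where $v_k\in\mathbb R^d$ and $w_k\in\mathbb R$ are smooth functions of all the hidden variables $x_j,\tau_j$. They may depend on the future. Define

$$
U[\mathbf v]=\frac1P\sum_{k=1}^n\big[\nabla_{x_k}\!\cdot(Pv_k)+\partial_{\tau_k}(Pw_k)\big].
$$

The function $P$ is $C^1$, periodic in each $x_k$, and compactly supported in each $\tau_k$. Its gradient vanishes wherever $P=0$. Integrating over the hidden variables therefore gives $\mathbb E[U\mid Y]=0$, and so

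$$
I_n\le\|S+U[\mathbf v]\|_2^2. \tag{S5}
$$

Integrating only over the variables with index above $j$ gives

$$
\mathbb E[U[\mathbf v]\mid\mathcal F_j]=0\quad\text{if }v_k=0\text{ and }w_k=0\text{ for all }k\le j. \tag{S6}
$$

Introduce the linear operator

$$
(L\mathbf v)_k=v_k-A_kv_{k-1}-w_kf_k,\qquad k=1,\dots,n.
$$

Expanding $U$ and substituting Eq. (S1), with $v_0=0$, gives

$$
\partial_\theta\ell_k=\gamma_k-s_k\cdot b_k,\qquad U[\mathbf v]=\sum_k\big[s_k\cdot(L\mathbf v)_k+e_k\big], \tag{S7}
$$

where

$$
e_k=\nabla_{x_k}\!\cdot v_k+\partial_{\tau_k}w_k+v_{k-1}\cdot\alpha_k+w_k\Big(\beta_k+\frac{\rho'}{\rho}(\tau_k)\Big)-v_k\cdot\frac{\nabla\chi}{\chi}(\eta_k).
$$

Only the factors $s_k$ are of order $\sqrt N$. In $S+U$ they multiply $(L\mathbf v)_k-b_k$. Both upper bounds follow by making this residual small.

## S3. The marginal-mode bound

### S3.1 Upper bound by a change of coordinates and of time

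For smooth $\varphi$, Itô's formula gives $\int F_N\cdot\nabla\varphi\,d\mu_N=O(1/T+1/N)$. Thus $\int F\cdot\nabla\varphi\,d\mu=0$ for all such $\varphi$, so $\mu$ is invariant.

Fix a smooth vector field $v$ and a smooth function $\omega$. Constants in this subsection may depend on them. For $k\ge1$, choose

$$
v_k=v(x_k),\qquad w_k=\int_0^{\tau_k}\omega(\Psi_tx_{k-1})\,dt .
$$

Then $S+U=\sum_k\Delta_k$, where $\Delta_k=s_k\cdot((L\mathbf v)_k-b_k)+\gamma_k+e_k$. Undoing the substitution (S1), we have

$$
\begin{aligned}
\Delta_k={}&\big[\partial_\theta\ell_k+v_{k-1}\cdot\nabla_x\ell_k+w_k\partial_\tau\ell_k\big]+\big[\nabla\!\cdot v(x_k)+v(x_k)\cdot s_k\big]\\
&+\Big[\partial_{\tau_k}w_k+w_k\frac{\rho'}\rho(\tau_k)\Big]-v(x_k)\cdot\frac{\nabla\chi}\chi(\eta_k).
\end{aligned}
$$

Given $\mathcal F_{k-1}$, the first two brackets average to zero over $x_k$, the third over $\tau_k$, and the last term over $\eta_k$. The $\Delta_k$ are therefore martingale differences, and $I_n\le\sum_k\|\Delta_k\|_2^2$.

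The derivative of $D\Psi_{\tau-t}(\Psi_tx)\,v(\Psi_tx)$ with respect to $t$ is $D\Psi_{\tau-t}(\Psi_tx)\,[F_N,v](\Psi_tx)$. Also, $D\Psi_{\tau-t}(\Psi_tx)F_N(\Psi_tx)=f$. Integrating these identities gives, for $k\ge2$,

$$
(L\mathbf v)_k-b_k=-r_k[R_N(\Psi_\cdot x_{k-1})]+\big(v(x_k)-v(\Psi_{\tau_k}x_{k-1})\big),
$$

where $R_N=g-[F_N,v]+\omega F_N$. By (S4), the last difference is $O(\varepsilon)$ in $L^4$. Its product with $s_k$ is thus $O(1)$ in $L^2$.

Apply (S3) conditionally on $\mathcal F_{k-1}$ and $\tau_k$. Then use (S4) to replace the deterministic path by $X$. The result is

$$
\|\Delta_k\|_2^2\le N\,\mathbb E\int_{t_{k-1}}^{t_k}(R_N\cdot\Sigma^{-1}R_N)(X(t))\,dt+C\sqrt N\qquad(k\ge2).
$$

Since $\|\Delta_1\|_2^2\le CN$, we obtain

$$
\frac{I_n}{NT}\le\int R_N\cdot\Sigma^{-1}R_N\,d\mu_N+C\Big(\frac1n+\frac1{\sqrt N}\Big).
$$

Take the limit and then the infimum over $v$ and $\omega$. This bounds $\limsup I_n/(NT)$ by the right side of Eq. (5).

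### S3.2 Duality

It remains to prove Eq. (5). Give vector fields the squared norm $\int R\cdot\Sigma^{-1}R\,d\mu$. The dual space consists of covector fields with squared norm $\int Z\cdot\Sigma Z\,d\mu$. By Hilbert space duality, the squared distance from $g$ to the subspace $\{[F,v]-\omega F\}$ is the supremum of the ratio in Eq. (4) over all $Z$ that annihilate this subspace. We must show that these $Z$ are exactly the marginal modes.

A field $Z$ annihilates every $\omega F$ if and only if $Z\cdot F=0$ almost everywhere.

Next put $v^t(x)=D\Phi_t(x)^{-1}v(\Phi_tx)$, so that $\partial_tv^t=[F,v^t]$. Then $Z$ annihilates every $[F,v]$ if and only if $\int Z\cdot v^t\,d\mu$ is constant in $t$ for every smooth $v$. By invariance of $\mu$,

$$
\int Z\cdot v\,d\mu=\int\big(D\Phi_t(x)^{\mathsf T}Z(\Phi_tx)\big)\cdot v^t(x)\,d\mu(x).
$$

For fixed $t$, the field $v^t$ ranges over all smooth vector fields. Constancy is therefore equivalent to the first condition in Eq. (3). This proves Eq. (5) and Theorem 1. ∎

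### S3.3 Proof of Corollary 2

By Theorem 1, $\mu$ has a marginal mode $Z$ with $\int Z\cdot g\,d\mu\ne0$. For almost every ergodic component $\nu$, we have $Z\in L^2(\nu)$, and Eq. (3) holds $\nu$-almost everywhere for all rational $t$. Continuity of $t\mapsto\int Z\cdot v^t\,d\nu$ extends it to all $t$. At least one such component has $\int Z\cdot g\,d\nu\neq0$.

By Poincaré recurrence, for $\nu$-almost every $x$, the values $Z(\Phi_jx)$ are bounded along some sequence of integers $j\to+\infty$, and along another with $j\to-\infty$. Moreover,

$$
Z(x)\cdot\xi=Z(\Phi_jx)\cdot D\Phi_j(x)\xi .
$$

Thus $Z(x)$ annihilates every vector $\xi$ that is contracted to zero forward or backward in time. It also annihilates $F(x)$. If $\nu$ were hyperbolic, these vectors would span $\mathbb R^d$ by Oseledets' theorem, forcing $Z=0$.

Shi, Gan and Wen [6] proved that every ergodic measure of $F$ is hyperbolic if all vector fields in some $C^1$ neighborhood of $F$ have only hyperbolic equilibria and cycles. Since $\nu$ is not hyperbolic, no such neighborhood exists. This proves the first statement.

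At an equilibrium, Eq. (3) gives $DF^{\mathsf T}Z=0$. On a cycle, take $t$ equal to the period. Then $Z$ is a fixed covector of the monodromy matrix that annihilates $F$, and hence a fixed covector of the linearized Poincaré map. This proves the second statement. ∎

### S3.4 Exact clocks, periodic signals and sharpness

*Exact clock.* If $\omega=0$, then $U$ has conditional mean zero given both $Y$ and all the $\tau_k$. The proof therefore applies to a readout that knows the sampling times. In Section S3.2, the constraint $Z\cdot F=0$ disappears.

*Periodic signal.* Let $g(x,t)$ be smooth and periodic in $t$. Lemma S1 holds uniformly in the starting phase, and $P$ is unchanged at $\theta=0$. Take $v$ and $\omega$ with the same period as $g$, and set

$$
v_k=v(x_k,t_k),\qquad w_k=\int_0^{\tau_k}\omega(\Psi_tx_{k-1},t_{k-1}+t)\,dt .
$$

Sections S3.1 and S3.2 apply with $[F,v]$ replaced by $\partial_tv+[F,v]$. The measure $\mu$ and the field $Z$ now live on the product of $M$ with the circle of signal phases. At an equilibrium, a marginal mode is a solution of $\dot Z=-DF^{\mathsf T}Z$ with the period of the signal. It can overlap with $g_0\cos\omega_0t$ only if $\pm i\omega_0$ are eigenvalues of $DF$.

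*Sharpness.* Take $d=2$, let $B$ be the identity, and let $F_N=F$ and $g$ be nonzero orthogonal constant vectors. Then $Z=g$ is marginal and $q(\mu)=|g|^2$.

Suppose that $|\eta_k|\le\sigma$ with $|F|\tau_++2\sigma<1/2$, and take $n=N^2$. Let $\varphi(Y)$ be the scalar product of $g$ with the sum of the shortest lifts of the increments $y_k-y_{k-1}$, $k\ge2$. By (S4), all these lifts are correct except with exponentially small probability. The score of the exact trajectory is $\hat S=\sqrt N\,g\cdot W(t_n)$, so $\|\varphi-\hat S/N\|_2\le C$. Hence

$$
I_n\ge\|\hat S\|_2^2-\|\hat S-N\varphi\|_2^2\ge NT|g|^2-CN^2,
$$

and $I_n/(NT)\to q(\mu)$.

## S4. Structurally stable sensors

### S4.1 Structural stability implies (H)

A $C^1$ structurally stable flow satisfies Axiom A and strong transversality [8]. At every point, $\mathbb R^d$ is then spanned by $F$ and by the vectors contracted to zero forward or backward in time. The same holds on any uniformly hyperbolic set. As in Section S3.3, a bounded adjoint solution with $Z\cdot F=0$ annihilates all these vectors. It must therefore vanish.

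### S4.2 The operator $L$ is uniformly surjective

We now let $L$ act on $(v_0,\dots,v_n;w_1,\dots,w_n)$, with $v_0$ unrestricted. Its adjoint is

$$
(L^*Z)_k=\big(Z_k-A_{k+1}^{\mathsf T}Z_{k+1},\ -f_k\cdot Z_k\big),\qquad k=0,\dots,n,
$$

where terms containing $Z_0$ or $Z_{n+1}$ are zero. Call step $k$ *regular* if $x_{k-1}\in\Omega$ and $|x_k-\Psi_{\tau_k}x_{k-1}|\le\delta_0$.

**Lemma S2.** *Assume (H). There are $\delta_0,\kappa>0$ such that, for all large $N$, the inequality $|L^*Z|_{\ell^2}\ge\kappa|Z|_{\ell^2}$ holds whenever $Z$ is supported on an interval of regular steps.*

*Proof.* We first show that $|Z|_{\ell^\infty}\le C_0|L^*Z|_{\ell^\infty}$ for small $\delta_0$ and large $N$. Otherwise there are examples with $\delta_0\to0$, $N\to\infty$, $|Z|_{\ell^\infty}=1$ and $|L^*Z|_{\ell^\infty}\to0$. Shift indices so that the maximum of $|Z_k|$ is at $k=0$.

The matrices $A_k^{\pm1}$ are uniformly bounded, and $Z$ vanishes outside its interval. Both ends of the interval must therefore recede to infinity. A diagonal subsequence converges to a sampled complete orbit of $F$ in $\Omega$, together with a nonzero bounded sequence satisfying $Z_k=A_{k+1}^{\mathsf T}Z_{k+1}$ and $f_k\cdot Z_k=0$. Interpolating by the adjoint equation contradicts (H).

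Now fix $k$ and apply this inequality to the weighted sequence $e^{-\zeta|j-k|}Z_j$. Commuting the weight with $L^*$ produces an error of at most $C(e^\zeta-1)$ times the weighted supremum of $Z$. For a small fixed $\zeta>0$, this error can be absorbed on the left. Hence

$$
|Z_k|^2\le4C_0^2\sum_je^{-2\zeta|j-k|}\,|(L^*Z)_j|^2 .
$$

Summing over $k$ proves the lemma. ∎

We decrease $\delta_0$ so that, for large $N$, every regular step ends in $\Omega$. This is possible because $\Phi_t(\Omega)\subset\operatorname{int}\Omega$ for $t\in[\tau_-,\tau_+]$.

### S4.3 Proof of Theorem 3

We cancel the score of each step separately, by changing the trajectory only in a window of length $O(\log N)$.

*Construction.* Choose a constant $\Lambda>\kappa^2$ that bounds $\|L\|^2$ on every path. The matrix $\Theta=1-LL^*/\Lambda$ is block tridiagonal and satisfies $0\le\Theta\le1$. Put $\lambda=1-\kappa^2/\Lambda$. Choose $K=\lceil C_1\log N\rceil$, with $C_1$ so large that $K\sqrt N\lambda^K\le1$.

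Let $b^m$ be the sequence with entry $b_m$ at index $m$ and zeros elsewhere. Define

$$
\mathbf v^m=\frac1\Lambda L^*\sum_{j=0}^{K-1}\Theta^jb^m,\qquad\text{so that}\qquad L\mathbf v^m-b^m=-\Theta^Kb^m .
$$

Put $\tilde S_m=\partial_\theta\ell_m+U[\mathbf v^m]$, where the component $v_0^m$ is discarded in forming $U$. By Eqs. (S5) and (S7), $I_n\le\|\sum_m\tilde S_m\|_2^2$ and

$$
\tilde S_m=-\sum_ks_k\cdot(\Theta^Kb^m)_k+s_1\cdot A_1v_0^m+\gamma_m+\sum_ke_k^m. \tag{S8}
$$

*Orthogonality.* Let $\mathcal W_m=\{k\in[1,n]:|k-m|\le K\}$, and let $\Theta_m$ be the principal submatrix of $\Theta$ on this window. The vector $\Theta^jb^m$ is supported in $|k-m|\le j$. It therefore equals $\Theta_m^jb^m$ for $j\le K$.

It follows that $\mathbf v^m$ is supported in $m-K\le k<m+K$, and that $\tilde S_m$ is $\mathcal F_{m+K}$-measurable. By Eq. (S6), $\mathbb E[\tilde S_m\mid\mathcal F_{m-K-1}]=0$ when $m>K$. Consequently, $\tilde S_m$ and $\tilde S_{m'}$ are orthogonal when $|m-m'|>2K$.

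*Regular windows.* Suppose that all steps in $\mathcal W_m$ are regular. Lemma S2 gives $\|\Theta_m\|\le\lambda$. Let $\partial$ be the derivative with respect to any one hidden coordinate. Each coordinate enters a bounded number of blocks, so $\|\partial\Theta_m\|\le C$. The product rule gives

$$
|\Theta_m^jb^m|+|\partial(\Theta_m^jb^m)|\le C(j+1)\lambda^j .
$$

Only terms with $j\ge|k-m|-1$ contribute to $\mathbf v^m_k$. For a fixed $\lambda_1\in(\lambda,1)$, we conclude that

$$
|\mathbf v_k^m|+|\partial\mathbf v_k^m|\le C\lambda_1^{|k-m|}.
$$

By Eqs. (S2) and (S8), the $L^2$ norm of $\tilde S_m$ restricted to this event is at most

$$
CK\sqrt N\lambda^K+C\sqrt N\lambda_1^m+C.
$$

*Irregular windows.* On any path, the same calculation with $\|\Theta_m\|\le1$ gives $|\mathbf v^m_k|+|\partial\mathbf v^m_k|\le CK^2$. Hence $\|\tilde S_m\|_4\le CK^3\sqrt N$.

By (S4), the window contains an irregular step with probability at most $Cne^{-c'N}$ for some $c'>0$. If $\Omega=M$, this probability is at most $CKe^{-c'N}$. Take $c=c'/2$ in the theorem. By Hölder's inequality, the irregular event then contributes $o(1)$ to $\|\tilde S_m\|_2$.

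*Summation.* We have shown that $\|\tilde S_m\|_2\le C(1+\sqrt N\lambda_1^m)$. Therefore

$$
I_n\le\sum_{|m-m'|\le2K}\|\tilde S_m\|_2\|\tilde S_{m'}\|_2\le C\big(nK+K\sqrt N+N\big)\le C(N+n\log N).\qquad∎
$$

## S5. Escape from a fold

We now prove Theorem 4. Set

$$
\delta=N^{-3/5},\qquad T_0=\tfrac\pi2\delta^{-1/2},\qquad n=\big\lceil(T_0+N^{11/40})/\bar\tau\big\rceil .
$$

Let $\mathcal L$ be the generator of Eq. (1) at $\theta=0$. We use $O_{\mathbb P}$ and $o_{\mathbb P}$ for bounds in probability.

### S5.1 Coordinates near the fold

At an equilibrium, choose a linear critical coordinate $u$ and stable coordinates $z$. At a cycle, add a phase $\phi$ and use the Floquet splitting of the normal bundle. In both cases $\nabla u=Z$ on $\Gamma$. Choose a quadratic norm for $z$, depending on $\phi$ if necessary, that the linearized flow contracts strictly. Along $F_N$,

$$
\dot u=a(\phi)u^2+b(\phi)\delta+O\big(|u||z|+|z|^2+|u|^3+\delta|u|+\delta|z|\big).
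$$

Our normalization and the choice of $F_N$ give $\langle a\rangle=\langle b\rangle=1$.

At an equilibrium, $a$ and $b$ are constant. At a cycle, $\dot\phi=1+O(|u|+|z|+\delta)$. There we replace $u$ by $u-a_1(\phi)u^2-b_1(\phi)\delta$, where $a_1,b_1$ are periodic with $a_1'=a-1$ and $b_1'=b-1$. This sets both coefficients to one and adds only $O(\delta^2)$ to the error above.

Put $h=(u^2+\delta)^{1/2}$. Let $t_*$ be the exit time from the region $\{|u|<r,\ |z|^2<h^3\}$, where $r$ is a small constant. Note that $\varepsilon^2h^{-3}\le N^{-1/10}$. In this region,

$$
\mathcal Lu=h^2\big(1+O(h^{1/2})\big),\qquad \mathcal L|z|^2\le-c|z|^2+Ch^{7/2}+C\varepsilon^2. \tag{S9}
$$

Initially $z=0$ and $u=O(\delta)$.

### S5.2 The trajectory follows the critical direction

The function $G(u)=\int_0^u(\xi^2+\delta)^{-3/4}d\xi$ is bounded by $C\delta^{-1/4}$. By Eq. (S9), $\mathcal LG\ge h^{1/2}/2$ for small $r$ and large $N$. Dynkin's formula and the inequality $h\ge\delta^{1/2}$ give

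$$
\mathbb E\int_0^{t_*}h^{1/2}dt\le C\delta^{-1/4},\qquad \mathbb E\,t_*\le C\delta^{-1/2}. \tag{S10}
$$

Next consider $\zeta=|z|^2/h^3$. Equation (S9) gives

$$
\mathcal L\zeta\le-c\zeta+Ch^{1/2}+CN^{-1/10}.
$$

The quadratic variation of $\zeta$ grows at rate at most $CN^{-1/10}$. Take $\kappa=c_0N^{1/10}$ with $c_0$ small. For small $r$ and large $N$, we then have $\mathcal Le^{\kappa\zeta}\le0$ where $\zeta\ge1/2$, and $\mathcal Le^{\kappa\zeta}\le C\kappa e^{\kappa/2}$ elsewhere. Hence

$$
\mathbb P(\zeta(t_*)=1)\le e^{-\kappa}\big(1+C\kappa e^{\kappa/2}\,\mathbb E\,t_*\big)\to0 .
$$

Now apply Itô's formula to $\psi(u)=\delta^{-1/2}\arctan(u/\sqrt\delta)$, whose derivative is $h^{-2}$. For $t\le t_*$,

$$
\psi(u(t))=t+m(t)+e(t),\qquad m(t)=\varepsilon\int_0^th^{-2}\,\nabla u\cdot B\,dW . \tag{S11}
$$

By Eqs. (S9) and (S10) and Doob's inequality,

$$
\mathbb E\sup_{t\le t_*}|e|\le C\big(\delta^{-1/4}+N^{-1/10}\delta^{-1/2}\big)\le CN^{1/5},
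$$

$$
\mathbb E\sup_{t\le t_*}m^2\le C\varepsilon^2\delta^{-5/2}=CN^{1/2}.
$$

For fixed $r'>0$ we have $\psi(\pm r')=\pm T_0+O(1)$, and $T_0\gg N^{1/4}$. With probability tending to one, therefore, $u$ stays above $-r'$ and the exit occurs at $u=r$. Moreover $t_*=T_0+O_{\mathbb P}(N^{1/4})$. Uniformly for $t\le t_*$,

$$
\delta h^{-2}=\cos^2\big(\sqrt\delta\,\psi(u)\big)=\cos^2(\sqrt\delta\,t)+o_{\mathbb P}(1). \tag{S12}
$$

### S5.3 The readout resolves the escape time

By Kolmogorov's inequality, $\max_{k\le n}|t_k-k\bar\tau|=O_{\mathbb P}(N^{3/20})$. In particular, $t_n>t_*$ with probability tending to one.

Before $t_*$, the drift of $u$ is at most $3r^2$, and its martingale part is uniformly $o_{\mathbb P}(1)$. Decrease $r$ so that $3r^2\tau_+\le r/4$. With probability tending to one, $u\ge r/2$ at the last reading before $t_*$. At that reading $\operatorname{dist}(X,\Gamma)\ge3\sigma_0$, for a constant $\sigma_0>0$ that we now fix.

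Let $\hat k$ be the first index with $\operatorname{dist}(y_k,\Gamma)\ge2\sigma_0$, or $n$ if there is none. Since $|\eta_k|\le\sigma_0$, with probability tending to one we have $t_{\hat k}\le t_*$ and $\operatorname{dist}(X(t_{\hat k}),\Gamma)\ge\sigma_0$. At that time $u$ exceeds a fixed positive constant, so $\psi(u)=T_0+O(1)$. With $\hat t=\min(t_{\hat k},t_*)$, Eq. (S11) gives

$$
\xi_N:=\frac{T_0-\hat k\bar\tau}{N^{1/4}}=\frac{m(\hat t)}{N^{1/4}}+o_{\mathbb P}(1),\qquad \hat t=T_0\big(1+o_{\mathbb P}(1)\big).
$$

The statistic $\xi_N$ is a function of $Y$ alone.

### S5.4 Information in the escape time

The score of the exact trajectory up to time $t$ is $\hat S(t)=\sqrt N\int_0^tB^{-1}g\cdot dW$. Include all the $\tau_k$ and $\eta_k$ in the initial sigma-field, so that $\hat t$ is a stopping time.

Fix $\lambda<1$. By Eq. (S12), $h=O(\sqrt\delta)$ throughout $[0,\lambda T_0]$ with probability tending to one. During that time, $X$ is within $o(1)$ of $\Gamma$. In the case of a cycle, the increments of $\phi$ over intervals no longer than one period also equal the elapsed time, up to a uniform error $o_{\mathbb P}(1)$. Time averages of continuous functions of $X$, with the slowly varying weights of Eq. (S12), thus converge to averages under $\mu_\Gamma$.

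Let $\lambda\to1$. We find that $\mu_N\to\mu_\Gamma$, so the upper bound in Theorem 4 follows from Theorem 1. We also find that the quadratic covariations at time $\hat t$ converge in probability:

$$
\frac{[m,m]}{N^{1/2}}\to\langle Z\cdot\Sigma Z\rangle\int_0^{\pi/2}\cos^4t\,dt=\frac{3\pi}{16}\langle Z\cdot\Sigma Z\rangle,
$$

$$
\frac{[m,\hat S]}{N^{9/10}}\to\bar g\int_0^{\pi/2}\cos^2t\,dt=\frac\pi4\,\bar g,\qquad \frac{[\hat S,\hat S]}{N^{13/10}}\to\frac\pi2\langle g\cdot\Sigma^{-1}g\rangle .
$$

Since $t_n-\hat t=o_{\mathbb P}(T_0)$, the difference $\hat S(t_n)-\hat S(\hat t)$ is $o_{\mathbb P}(N^{13/20})$. By the martingale central limit theorem, $(\xi_N,N^{-13/20}\hat S(t_n))$ converges to a centered Gaussian pair $(\xi,\xi')$ with the covariances above. The second component is bounded in $L^2$, and hence is uniformly integrable.

For bounded continuous $\varphi$, Girsanov's theorem and the Cauchy–Schwarz inequality give

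$$
\big(\mathbb E[\varphi(\xi_N)\hat S(t_n)]\big)^2=\big(\partial_\theta\mathbb E\varphi(\xi_N)\big)^2\le I_n\,\mathbb E\varphi(\xi_N)^2 .
$$

Let $N\to\infty$, and then let $\varphi$ approach the identity through truncations. This yields

$$
\liminf\frac{I_n}{N^{13/10}}\ge\frac{(\mathbb E\,\xi\xi')^2}{\mathbb E\,\xi^2}=\frac{(\pi\bar g/4)^2}{(3\pi/16)\langle Z\cdot\Sigma Z\rangle}=\frac\pi3\,q(\mu_\Gamma).
$$

Finally, $NT\sim\frac\pi2N^{13/10}$, which gives the factor $2/3$. ∎
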